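# A Loss-Based Proof of the Center Star Bound for Pattern Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In combinatorial optimization, a center star algorithm matches many objects with one another by matching each of them to a single center. Shin and Shepard used such an algorithm to extract common patterns from structured data, and bounded its error by an inequality with a multiplicative factor and an additive correction. In this paper, we give a simpler proof of their bound. We measure every morphism by the similarity it loses against one reference, the identity on the extracted pattern. The correction then disappears, and the theorem becomes a single chain of two inequalities. We also correct a misprint in the published coefficient and show that the corrected bound is attained.

## 1 Introduction

Finding what several data have in common is a basic task of machine learning. Shin and Shepard (2020) formulated it uniformly for strings, trees and graphs as the *morphism-based pattern extraction* (MPE) problem. The result highlighted in their abstract is that the center star algorithm for multiple alignment (Gusfield 1993) extends to this problem. Its guarantee, their Theorem 4, is our subject.

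The only proof of that theorem known to us is the original one. It estimates the $(n-1)$-th power of the score of the best star from above, treating pairs that contain the center separately and collecting a correction factor from every other pair. It then estimates the $n$-th power from below, tacitly using their Proposition 1, which is stated without proof. Eliminating the score between the two estimates is left to the reader.

In this paper, we show that the correction reflects only the choice of origin for log-similarity. Moving the origin has three advantages: (1) all pairs obey the same plain triangle inequality, so there is no case distinction and no correction to carry; (2) the two estimates join into one chain, so there is nothing to eliminate; (3) the theorem acquires a direct meaning, namely that the algorithm loses at most $2-2/n$ times what an optimal solution loses. The proof uses no lemma and no cited result.

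The original proof is already short, and ours rests on the same two facts, convexity and the choice of the best star. The count that remains after the change of origin is that of Gusfield (1993). It also appears for routing trees (Wong 1980) and multi-dimensional assignments (Bandelt, Crama, and Spieksma 1994). Subtracting similarity from self-similarity is a known source of triangle inequalities (*e.g.*, Stojmirović 2003; Deza and Chebotarev 2011). Our contribution is to use *one* self-similarity, determined by the output, for all morphisms, including those of the optimal solution. With this one definition, the general theorem needs no more work than the classical metric case.

## 2 The morphism-based setting

The framework, the problem and the algorithm below are those of Shin and Shepard (2020).

### 2.1 Mathematical notations

- A one-to-one partial mapping $\mu$ from $X$ to $Y$ is regarded as a subset of $X\times Y$, with domain $\mathrm{Dom}(\mu)$.
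- Inverses and compositions are those of relations. In particular, $\mathrm{Dom}(\nu\circ\mu)\subseteq\mathrm{Dom}(\mu)$.
- Indices range over $\{1,\dots,n\}$, where $n\ge2$.
- We let $\log 0=-\infty$.

### 2.2 Data, similarity, and morphisms

A datum is a finite set of labeled elements. Labels are compared by a symmetric function $\varphi\ge0$ with $\varphi(\ell,\ell)>0$. For elements $x$ and $y$, we write $\varphi(x,y)$ for the similarity of their labels. The function is *convex* if, for all labels,

$$\varphi(\ell_1,\ell_2)\,\varphi(\ell_3,\ell_3)\ \ge\ \varphi(\ell_1,\ell_3)\,\varphi(\ell_2,\ell_3).\tag{1}$$

Each pair of data $X,Y$ comes with a set $\mathcal M_{X,Y}$ of one-to-one partial mappings, called *morphisms*. Morphisms include the identities and are closed under inverse and composition. For any one-to-one partial mapping $\mu$, whether or not it is a morphism, we let

$$\Phi_\varphi(\mu)=\prod_{(x,y)\in\mu}\varphi(x,y).$$

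Symmetry gives $\Phi_\varphi(\mu^{-1})=\Phi_\varphi(\mu)$.

## 3 Analysis of Pattern Extraction

### 3.1 The problem and the algorithm

> **Morphism-based Pattern Extraction (MPE)**
>
> For data $X_1,\dots,X_n$, choose $\mu_{ij}\in\mathcal M_{X_i,X_j}$ for all $i\ne j$ so as to
>
> **maximize** $\prod_{i<j}\Phi_\varphi(\mu_{ij})$
>
> **subject to** $\mu_{ij}=\mu_{ji}^{-1}$ for $i\neq j$, and $\mu_{ij}=\mu_{kj}\circ\mu_{ik}$ for distinct $i,j,k$.

**Definition 1** *A* star *around $X_i$ is a family of $n-1$ morphisms $\nu_j\in\mathcal M_{X_i,X_j}$, $j\ne i$, with a common domain. Its* score *is $\prod_{j\ne i}\Phi_\varphi(\nu_j)$.*

Shin and Shepard call a best star around $X_i$ a *pivot*, and its score a *signature*. Their algorithm keeps a pivot of the greatest signature, so it can be stated as follows.

> **Center Star Algorithm for MPE**
>
> 1. Take a star of the greatest score over all centers. Renumber the data so that it is $(\mu_{1j})_{j\ne1}$, and let $D\subseteq X_1$ be its domain.
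> 2. With $\mu_{11}=id_D$, output $\mu_{ij}=\mu_{1j}\circ\mu_{1i}^{-1}$ for $i\ne j$, that is,
> $$\mu_{ij}=\{(\mu_{1i}(x),\mu_{1j}(x))\mid x\in D\}.\tag{2}$$

The outputs are morphisms by the closure axioms, and Eq. (2) shows that they satisfy the constraints. The symbol $\mu_{11}$ is only a notation and need not be a morphism.

### 3.2 The error bound

Theorem 1 is Theorem 4 of Shin and Shepard (2020), with the coefficient $2-\frac2n$ that their argument yields. Their statement prints $2-\frac n2$, which we treat in Section 3.3.

**Theorem 1** *Let $\{\mu_{ij}\}$ be an output of the algorithm and $\{\widehat\mu_{ij}\}$ an optimal solution. If $\varphi$ is convex, then*

$$\log\prod_{i<j}\Phi_\varphi(\mu_{ij})\ \ge\ \Big(2-\frac2n\Big)\log\prod_{i<j}\Phi_\varphi(\widehat\mu_{ij})-\frac{(n-1)(n-2)}2\log\prod_{x\in D}\varphi(x,x).$$

*Proof.* Define the *loss* of $\mu$ by

$$\Lambda(\mu)=\log\Phi_\varphi(id_D)-\log\Phi_\varphi(\mu).$$

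Then $\Lambda(\mu_{11})=0$, and Eq. (1), applied at each $x\in D$ in Eq. (2), gives $\Lambda(\mu_{ij})\le\Lambda(\mu_{1i})+\Lambda(\mu_{1j})$. Each of the $n$ rows $(\widehat\mu_{ij})_{j\ne i}$ is a star, since $\widehat\mu_{ij}=\widehat\mu_{kj}\circ\widehat\mu_{ik}$ puts each of its domains inside every other. The chosen star therefore has a total loss no greater than that of any row. Hence

$$\sum_{i<j}\Lambda(\mu_{ij})\ \le\ (n-1)\sum_{j\ne1}\Lambda(\mu_{1j})\ \le\ \frac{n-1}{n}\sum_{i}\sum_{j\ne i}\Lambda(\widehat\mu_{ij})\ =\ \Big(2-\frac2n\Big)\sum_{i<j}\Lambda(\widehat\mu_{ij}).\tag{3}$$

With $\Lambda$ written out, this is the assertion, because $\big(1-\frac2n\big)\binom n2=\frac{(n-1)(n-2)}2$. □

Since $\Phi_\varphi(id_D)=\prod_{x\in D}\varphi(x,x)>0$, every loss lies in $(-\infty,\infty]$. All the sums above are therefore defined, even if $\varphi$ takes the value zero or $D$ is empty. The proof does not need losses to be non-negative.

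### 3.3 Examples

**The bound is attained.** Let $X_i=\{a_i,b_i\}$, with $2n$ distinct labels in all. The morphisms are the identities and all mappings with at most one pair. Form a graph by joining every two of the $a_i$, and joining $b_1$ to every other $b_j$. Let $\varphi=e^{2-\rho}$, where $\rho$ is the path distance and $e^{-\infty}=0$. Convexity is then the triangle inequality for $\rho$.

Every morphism between different data has $\Phi_\varphi\le e$. Hence $\widehat\mu_{ij}=\{(a_i,a_j)\}$ is optimal, with logarithmic value $\binom n2$, and the algorithm may choose the star $\mu_{1j}=\{(b_1,b_j)\}$. The left-hand side of Theorem 1 is then $n-1$, and the right-hand side is $(n-1)^2-(n-1)(n-2)=n-1$. Thus the coefficient $2-\frac2n$ cannot be increased for any $n$.

**The printed coefficient.** We have $2-\frac2n\ge2-\frac n2$. Theorem 1 therefore implies the printed inequality whenever the optimal product is at least 1, for example when empty mappings are morphisms.

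Without such a condition, the printed inequality is false. Take four one-element data with the same label $\ell$, let $\varphi(\ell,\ell)=1/e$, and let the morphisms be the bijections. The printed inequality then reads $-6\ge3$, whereas Theorem 1 reads $-6\ge-6$.

## 4 Relation to Edit Distances

Shin and Shepard motivate their algorithm by a duality between edit cost and similarity (their Theorem 2). We derive it briefly to show how the edit cost differs from the loss.

For a constant $c>0$, deleting or inserting an element $x$ costs $g(x)=\frac12\log c\varphi(x,x)$, and substituting $y$ for $x$ costs $g(x)+g(y)-\log c\varphi(x,y)$. The cost $\Psi(\mu)$ of $\mu\subseteq X\times Y$ charges a substitution for each pair in $\mu$, and a deletion or insertion for each unmatched element. Every element thus pays its $g$ exactly once, matched or not, and so

$$\Psi(\mu)=\tfrac12\log\big(\Phi_{c\varphi}(id_X)\,\Phi_{c\varphi}(id_Y)\big)-\log\Phi_{c\varphi}(\mu).$$

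Minimizing over $\mathcal M_{X,Y}$ gives the duality.

For $c=1$, both $\Psi$ and $\Lambda$ are $-\log\Phi_\varphi$ plus an offset. The offset of $\Psi$ depends on $X$ and $Y$, so a star of the greatest score need not have the least edit cost. The offset of $\Lambda$ is the same for all morphisms and preserves the ranking of stars. This is why the classical count applies to $\Lambda$ unchanged.

## 5 Future work

Theorem 1 concerns the quality of the output, and not the time needed to find a best star. Eq. (3) shows that this step can be as hard as the MPE problem itself.

Consider the convex function $\varphi(\ell,\ell')=\alpha\delta_{\ell,\ell'}$ with $\alpha>1$, which models maximum agreement subtrees. If the best score is positive, the chosen star preserves labels and every $\Lambda(\mu_{ij})$ is zero. Eq. (3) then gives $\sum_{i<j}\Lambda(\widehat\mu_{ij})\ge0$, so the output is optimal. If the best score is zero, every feasible solution has value zero, and the output is again optimal.

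It would therefore be useful to identify structures for which a star of nearly the greatest score can be found efficiently.
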